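# The Sample Complexity of Risk-Sensitive MDPs under Every Law-Invariant Risk Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-sensitive Markov Decision Process (MDP), the expectation in the Bellman equation is replaced by a risk measure. The number of samples needed to learn such an MDP has been studied one family of risk measures at a time, and polynomial gaps remain even for Conditional Value-at-Risk (CVaR) and entropic risk. In this paper, we determine the minimax error, up to logarithmic factors, for every law-invariant risk measure. Sampling is synchronous and the MDP is assumed to be large enough, but no convexity, smoothness or continuity in the law is required. We first extend Successive Over-Relaxation (SOR) Q-iteration to this setting and run it on the empirical model. We then bound the error of the resulting policy by a modulus of continuity, and prove that no algorithm can do substantially better. For positively homogeneous risk measures, we reduce the modulus to a condition on a single transition. Finally, we obtain closed-form rates for CVaR, mean–CVaR, power distortions and entropic risk.

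## I. Introduction

In a discounted MDP with discount factor $\alpha$, value iteration contracts at rate $\alpha$. If every action has a self-loop of probability at least $p$, over-relaxation by the factor $w^*=1/(1-\alpha p)$ improves this rate [1]. In [2], Kamanchi, Diddigi and Bhatnagar turn this idea into SOR Q-learning. They leave open its extension to risk-sensitive MDPs [3], [4] and its rate of convergence.

Behind these questions lies a more basic one: how fast can a risk-sensitive MDP be learned at all? We answer it for all law-invariant risk measures at once. Below, $H=1/(1-\alpha)$, the target accuracy is $\epsilon$, and samples are counted per state-action pair.

For the expectation, the answer is $H^3/\epsilon^2$ up to logarithms [5], and planning in the empirical model attains it [6]–[8]. In [9], CVaR at level $\tau$ is shown to need between $(1-\alpha\tau)H^4/(\tau\epsilon^2)$ and $H^4/(\tau^2\epsilon^2)$ samples. In [10], bounds are given for optimized certainty equivalents. In [11], entropic risk is treated. In the risk-neutral limit, the bounds there become $H^4/\epsilon^2$ for values and $H^4\min\{|S|,H^2\}/\epsilon^2$ for policies. In [12], robust MDPs with total variation and $\chi^2$ uncertainty sets are analyzed.

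Our general argument uses no formula for the risk measure. It borrows the leave-one-state-out construction of [6] and the idea, due to Donoho and Liu [13], of expressing a minimax rate through a Hellinger modulus. Our contributions are the following:

- We prove that planning in the empirical model is minimax optimal, up to logarithms, for every law-invariant risk measure (Theorems 1 and 2). There is no burn-in. The lower bound needs two actions and polynomially many states, unless the error is exponentially small in $H$.
- For positively homogeneous risk measures, including all coherent ones, we reduce the rate to a condition on one transition (Theorem 3). This replaces the total variance argument of [5].
- We give a formula for all distortion risk measures (Theorem 4). It closes the gap for CVaR and shows that every horizon exponent between 3 and 4 occurs at rate $\epsilon^{-2}$.
- We determine the sample complexity of risk-averse entropic risk, including its polynomial factor (Theorem 5).

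Section II fixes the setting and Section III gives the algorithm. Section IV proves the general theorems, Section V evaluates them, and Section VI concludes.

## II. Background and Preliminaries

Consider a finite MDP $(S,A,p,r,\alpha)$ with known rewards $r(i,a)\in[0,1]$ and $1/2\le\alpha<1$. We write $\|\cdot\|$ for the max-norm. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

A *risk measure* assigns to each finitely valued random variable $X$ a real number $\rho(X)$ that depends only on its law and satisfies

$$X\le Y\ \Rightarrow\ \rho(X)\le\rho(Y),\qquad \rho(X+c)=\rho(X)+c,\qquad \rho(0)=0.$$

By coupling, $\rho$ is monotone in the stochastic order $\preceq$. It is *positively homogeneous* if $\rho(cX)=c\rho(X)$ for $c>0$. Examples of risk measures include quantiles, CVaR, expectiles, entropic risk of either sign, and worst-case means over $f$-divergence balls of absolutely continuous laws.

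For a probability vector $q$, let $\rho_q(V)$ denote the risk of $V(j)$ when $j\sim q$. The Bellman operator is

$$(TV)(i)=\max_{a\in A}\big\{r(i,a)+\alpha\rho_{p(\cdot|i,a)}(V)\big\}.$$

For a policy $\pi:S\to A$, the operator $T_\pi$ uses $a=\pi(i)$. These operators are monotone and satisfy $T(V+c)=TV+\alpha c$. They are therefore contractions, with fixed points $0\le V^\pi\le V^*\le H$. If $V$ is the fixed point of such an operator and $c\ge0$, iteration gives

$$U\le TU+c\ \Rightarrow\ U\le V+Hc,\qquad U\ge TU-c\ \Rightarrow\ U\ge V-Hc.\tag{1}$$

A learning algorithm receives $N$ independent next states from every pair $(i,a)$. It may randomize, and it returns a policy $\hat\pi$. Its *error* is $\|V^*-V^{\hat\pi}\|$.

The Hellinger distance is $h(p,q)=\big(\sum_j(\sqrt{p(j)}-\sqrt{q(j)})^2\big)^{1/2}$. It does not increase when both laws are passed through the same map.

A *$\delta$-pair* consists of a finite state set, rewards $r(i)\in[0,1]$, and two transition matrices whose rows satisfy $h(p_i,q_i)\le\delta$. Let $V_p$ solve $V_p(i)=r(i)+\alpha\rho_{p_i}(V_p)$, and define $V_q$ likewise. The *gap* of the pair is $\max_i(V_p(i)-V_q(i))$. Define

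$$\mathcal M(\delta)=\text{the supremum of the gaps of all $\delta$-pairs}.$$

This modulus depends only on $\rho$, $\alpha$ and $\delta$, and it is at most $H$.

Throughout, fix $0<\epsilon\le H$ and put

$$\zeta=\frac{\epsilon}{8H},\qquad \Gamma=\{0,\zeta,2\zeta,\dots\}\cap[0,H],\qquad G=|\Gamma|\le\frac{9H^2}{\epsilon}.$$

We write $\lfloor\cdot\rfloor$ for rounding down to $\Gamma$.

## III. Proposed Algorithm

Let $\hat p$ be the empirical transition law. Hats also mark the operators and values of the empirical MDP, and $\hat V$ is its optimal value.

The self-loop probability of [2] is replaced by any number $s_0\in[0,1]$ such that

$$\rho_{\hat p(\cdot|i,a)}(V+t\mathbf 1_i)\ge\rho_{\hat p(\cdot|i,a)}(V)+s_0t\quad\text{for all } i,a,V \text{ and } t\ge0.$$

The choice $s_0=0$ is always valid. For the expectation, one may take $s_0=\min_{i,a}\hat p(i|i,a)$.

**Algorithm 1: Risk-Sensitive SOR Q-Iteration**

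**Input:** $\hat p$, $\epsilon$, and $w\in[1,\,1/(1-\alpha s_0)]$.

1. Set $Q_0=0$.
2. For $n=0,1,\dots$, put $V_n(i)=\max_aQ_n(i,a)$ and
$$Q_{n+1}(i,a)=w\big(r(i,a)+\alpha\rho_{\hat p(\cdot|i,a)}(V_n)\big)+(1-w)V_n(i).$$
3. Stop at the first $n\ge 1$ with $2H(1-w+\alpha w)^n\le\zeta$.

**Output:** a policy $\hat\pi$ that is greedy for $Q_n$.

The factor $w$ reduces the number of iterations. The statistical guarantees hold for every admissible $w$.

## IV. Convergence Analysis

We begin with four lemmas. The fourth is the main tool for both the upper and the lower bound.

**Lemma 1.** The output of Algorithm 1 satisfies $\hat V\le\hat T_{\hat\pi}\hat V+\zeta$.

*Proof.* The right side of step 2 is nondecreasing in every coordinate of $V_n$, since $1-w+\alpha ws_0\ge0$. Adding a constant $c$ to $V_n$ adds $(1-w+\alpha w)c$ to it. It is therefore Lipschitz in $V_n$ with constant $1-w+\alpha w\le\alpha$. The iteration has the fixed point

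$$Q(i,a)=\hat V(i)+w\big(r(i,a)+\alpha\rho_{\hat p(\cdot|i,a)}(\hat V)-\hat V(i)\big).$$

Since $\|V_0-\hat V\|\le H$, we have $\|Q_n-Q\|\le\zeta/2$ at termination. Hence $Q(i,\hat\pi(i))\ge\hat V(i)-\zeta$, and $w\ge1$ gives the claim. ∎

**Lemma 2.** For $k\ge1$, $\mathcal M(k\delta)\le3k\,\mathcal M(\delta)$.

*Proof.* In a $k\delta$-pair, the great-circle arc from $\sqrt{p_i}$ to $\sqrt{q_i}$ has length at most $\pi k\delta/2$. Divide every such arc into $\lceil\pi k/2\rceil\le3k$ equal parts. Consecutive division points give $\delta$-pairs, and the differences of their values telescope. ∎

Put $\theta(x)=\arcsin\sqrt x$. Call two laws with distribution functions $F,F'$ *$\eta$-close* if $|\theta(F(v))-\theta(F'(v))|\le\eta$ for all $v$.

**Lemma 3.** Let $\mu$ be a law on $\Gamma$ and let $\eta\ge N^{-1/2}$.

(a) The empirical law of $N$ samples from $\mu$ is $\eta$-close to $\mu$ with probability at least $1-2Ge^{-N\eta^2}$.

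(b) If a law $\mu'$ on $\Gamma$ is $\eta$-close to $\mu$, there is a law $\nu\preceq\mu'$ on $\Gamma$ with $h(\mu,\nu)^2\le\eta^2(6+2\log N)$.

*Proof.* (a) The Kullback–Leibler divergence of Bernoulli laws with parameters $x,y$ is at least $-2\log\cos(\theta(x)-\theta(y))\ge(\theta(x)-\theta(y))^2$. Apply the Chernoff bound to both tails at each point of $\Gamma$.

(b) If $\eta>\pi/4$, take $\nu=\mu'$. Otherwise, let $\Theta$ have density $b(x)=\sin2x$ on $[0,\pi/2]$, extended by zero. Let $F$ be the distribution function of $\mu$, and for $x\le\pi/2$ put

$$X(x)=\min\{v\in\Gamma:\theta(F(v))\ge x\}.$$

Then $X(\Theta)$ has law $\mu$. Let $\nu$ be the law of $X(\Theta-\eta)$. On $\Gamma$, its distribution function is $\sin^2\min\{\theta(F)+\eta,\pi/2\}$, so $\nu\preceq\mu'$.

Since $b$ is 2-Lipschitz,

$$\big(\sqrt{b(x+\eta)}-\sqrt{b(x)}\big)^2\le\min\{2\eta,\,4\eta^2/b(x)\}.$$

Use the second bound on $[\eta,\pi/2-\eta]$ and the first on the rest of $[-\eta,\pi/2]$. This gives $h(\mu,\nu)^2\le6\eta^2+4\eta^2\log\cot\eta$. Finally, $\cot\eta\le\sqrt N$. ∎

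An empirical row need not be close to the true row in Hellinger distance. The next lemma shows that it suffices to compare the laws of one approximate value function.

**Lemma 4.** Let $p,q$ be arbitrary transition matrices on a finite set with rewards in $[0,1]$. Let $0\le U\le H$ satisfy

$$U(i)\le r(i)+\alpha\rho_{p_i}(U)+\zeta\quad\text{for all } i.$$

For each $i$, let $U_i$ be a $\Gamma$-valued vector with $U-2\zeta\le U_i\le U$. Denote its laws under $p_i$ and $q_i$ by $\mu_i$ and $\mu_i'$. Suppose there are laws $\nu_i\preceq\mu_i'$ on $\Gamma$ with $h(\mu_i,\nu_i)\le\delta$.

Then some $\delta$-pair with at most $G$ states has gap at least $\max_i(U(i)-V_q(i))-\epsilon/2$. In particular,

$$U\le V_q+\mathcal M(\delta)+\epsilon/2.$$

*Proof.* Let $\Gamma'=\{v\in\Gamma:v\le\max U\}$. All $\mu_i$ and $\nu_i$ are supported on $\Gamma'$. For $v\in\Gamma'$, define

$$f(v)=\min\{V_q(i):U(i)\ge v\},$$

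and let $i_v$ attain the minimum. The function $f$ is nondecreasing.

Form a $\delta$-pair on $\Gamma'$ in which state $v$ has reward $r(i_v)$ and rows $\mu_{i_v},\nu_{i_v}$. Denote its two values by $V_\mu,V_\nu$. With $i=i_v$, we have

$$v\le U(i)\le r(i)+\alpha\rho_{\mu_i}(\mathrm{id})+3\zeta.$$

By (1), $V_\mu(v)\ge v-3H\zeta$.

Since $U\ge U_i$, we also have $V_q\ge f\circ U_i$. Therefore

$$f(v)=r(i)+\alpha\rho_{q_i}(V_q)\ge r(i)+\alpha\rho_{\mu_i'}(f)\ge r(i)+\alpha\rho_{\nu_i}(f).$$

By (1), $V_\nu\le f$.

For any original state $j$, take $v=\lfloor U(j)\rfloor$. Then $f(v)\le V_q(j)$, and hence

$$V_\mu(v)-V_\nu(v)\ge U(j)-V_q(j)-4H\zeta.$$

As $4H\zeta=\epsilon/2$, the proof is complete. ∎

**Theorem 1.** Let $0<\xi<1$ and $\ell=\log(4G^2|S||A|/\xi)$. For every risk measure, every MDP and every $N\ge1$, Algorithm 1 satisfies

$$\|V^*-V^{\hat\pi}\|\le6\sqrt{\ell(6+2\log N)}\;\mathcal M(N^{-1/2})+\epsilon$$

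with probability at least $1-\xi$.

*Proof.* Put $\eta=\sqrt{\ell/N}$ and $\delta=\eta\sqrt{6+2\log N}$.

For $u\in[0,H]$, replace coordinate $i$ of $\hat T$ by the constant $u$, and let $\hat V^{i,u}$ be the resulting fixed point. It has entries in $[0,H]$ and is independent of the samples drawn from state $i$. Monotonicity gives

$$\hat V^{i,u}\le\hat V^{i,u'}\le\hat V^{i,u}+u'-u\qquad(u\le u'),$$

and uniqueness gives $\hat V=\hat V^{i,\hat V(i)}$.

For each $(i,a)$, consider the $G+1$ vectors $\lfloor V^*\rfloor$ and $\lfloor\hat V^{i,u}\rfloor$, $u\in\Gamma$. By Lemma 3(a) and a union bound, with probability at least $1-\xi$ each of them has $\eta$-close laws under $p(\cdot|i,a)$ and $\hat p(\cdot|i,a)$, for all $(i,a)$. On this event, Lemma 3(b) supplies the laws $\nu_i$ for two applications of Lemma 4.

First take $U=\hat V$ and $U_i=\lfloor\hat V^{i,\lfloor\hat V(i)\rfloor}\rfloor$. The two matrices are the empirical and the true matrix of $\hat\pi$, in that order. Lemma 1 gives the required inequality for $U$. We obtain

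$$\hat V\le V^{\hat\pi}+\mathcal M(\delta)+\epsilon/2.$$

Next take $U=V^*$ and $U_i=\lfloor V^*\rfloor$, with the true and the empirical matrix of an optimal policy $\pi^*$. Since $\hat V^{\pi^*}\le\hat V$, we obtain

$$V^*\le\hat V+\mathcal M(\delta)+\epsilon/2.$$

Add the two inequalities and apply Lemma 2. ∎

A two-point testing argument does not give the converse. A $\delta$-pair may differ in every row, and the samples from all rows together can distinguish its two members. We instead hide each row of the better matrix among many copies of the worse row.

**Theorem 2.** Let $\rho$ be any risk measure, $|A|\ge2$, and $0<\epsilon<\mathcal M(N^{-1/2})$. Put

$$\Lambda=11G^2,\qquad d=\lceil\log_{|A|}\Lambda\rceil,\qquad K=\lceil\log_2(4NG)\rceil.$$

Assume $d\le H$ and $|S|>(d+1)\Lambda G$. For every learning algorithm there is an MDP on $(S,A)$ on which, with probability at least $1/2$,

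$$\|V^*-V^{\hat\pi}\|\ge\frac{\epsilon}{8(K+1)(d+1)}.$$

*Proof.* *Step 1: two matrices.* Let $\delta=N^{-1/2}$ and take a $\delta$-pair with gap above $\epsilon$. Apply Lemma 4 with $U=V_p$, $U_i=\lfloor U\rfloor$ and $\nu_i=\mu_i'$. This gives a $\delta$-pair, again denoted $(p,q)$, with at most $G$ states and gap at least $\epsilon/2$.

Put $p^k=q+2^{-k}(p-q)$ for $0\le k\le K$, and $p^{K+1}=q$. By telescoping, there is $k\le K$ such that $V=V_{p^k}$ and $V'=V_{p^{k+1}}$ satisfy

$$\Delta:=\max_v\big(V(v)-V'(v)\big)\ge\frac{\epsilon}{2(K+1)}.$$

If $k<K$, put $t=2^{-k-1}$. Then $p^{k+1}\ge t(p+q)$, so every row satisfies

$$\chi^2(p^k_v\,\|\,p^{k+1}_v)\le t\sum_j\frac{(p_v(j)-q_v(j))^2}{p_v(j)+q_v(j)}\le2t\delta^2\le\frac1N.\tag{2}$$

If $k=K$, corresponding rows are within $2^{-K}$ in total variation.

*Step 2: the MDP.* Make each state $v$ the root of a tree with $\Lambda$ leaves, all at depth $d$, and with branching at most $|A|$. At an internal node, one action leads deterministically to each child and earns $V(v)/H$.

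At a leaf, the first action earns $r(v)$ and moves to a root according to $p^{k+1}_v$. One *marked* leaf in each tree uses $p^k_v$ instead. The marked leaves are chosen independently and uniformly. All other actions, including those at unused states, earn zero and lead to an absorbing state with zero reward.

The policy that walks to the marked leaves and takes their first action has value $V(v)$ at root $v$.

*Step 3: the marked leaves are missed.* Fix a tree and condition on the marks in the other trees. Let $P_l$ be the law of the data and the algorithm's randomness when leaf $l$ is marked. Let $P_0$ be that law when this tree has no mark. Let $E_l$ be the event that $\hat\pi$ walks from the root to $l$. These events are disjoint.

If $k<K$, then (2) and Cauchy–Schwarz give

$$\frac1\Lambda\sum_lP_l(E_l)\le\frac1\Lambda\sum_l\sqrt{(1+1/N)^NP_0(E_l)}\le\sqrt{e/\Lambda}\le\frac1{2G}.$$

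If $k=K$, the same average is at most $1/\Lambda+N2^{-K}\le1/(2G)$.

By a union bound, $\hat\pi$ misses the marked leaf in every tree with probability at least $1/2$. Some fixed choice of marks therefore has this property.

*Step 4: the loss.* On that event, the vector $W$ of root values of $\hat\pi$ satisfies

$$W(v)\le(1-\alpha^d)V(v)+\alpha^d\big(r(v)+\alpha\rho_{p_v^{k+1}}(W)\big).$$

This also covers a move to the absorbing state. Let $c=\max_v(W(v)-V'(v))$. Subtracting $V'$ gives $c\le(1-\alpha^d)\Delta+\alpha^{d+1}c$. At a root attaining $\Delta$, the loss is therefore at least

$$\Delta-c\ge\frac{\alpha^d(1-\alpha)}{1-\alpha^{d+1}}\,\Delta\ge\frac{\Delta}{4(d+1)},$$

where we used $\alpha^d\ge\alpha^H\ge1/4$. ∎

Taking $\epsilon=\mathcal M(N^{-1/2})/2$ in both theorems gives our main result: **under the size conditions of Theorem 2, the minimax error is $\mathcal M(N^{-1/2})$ up to logarithmic factors, and Algorithm 1 attains it for every risk measure.**

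We next compute the modulus. Call $t\in[0,1]$ *attainable* if there are probability vectors $p,q$ with $h(p,q)\le\delta$ and a vector $Y$ with entries in $[-1,1]$ such that

$$\rho_p(Y)\ge0\ge\rho_q\big(Y+t(Y^2+1-\alpha)\big).\tag{3}$$

The attainable numbers form an interval containing zero. Let $t^*(\delta)$ be its supremum.

**Theorem 3.** If $\rho$ is positively homogeneous, then

$$\tfrac1{16}H\,t^*(\delta)\le\mathcal M(\delta)\le8H\,t^*(\delta).$$

*Proof.* The upper bound is trivial if $t^*\ge1/4$. Otherwise take $t^*<t\le1/4$ and any $\delta$-pair. Put $x=V_p/H$ and $f(y)=y+2ty^2$.

Fix $i$, and let $m=\rho_{p_i}(x)$ and $Y=x-m$. Then $\rho_{p_i}(Y)=0$. Since $t$ is not attainable, $\rho_{q_i}(Y+tY^2)>-t/H$. With $s=f'(m)\in[1,2]$, we have $f(x)\ge f(m)+s(Y+tY^2)$. Consequently,

$$\rho_{q_i}(f(x))\ge f(m)-2t/H.$$

Now $x(i)=r(i)/H+\alpha m$, so $|x(i)-m|\le1/H$ and $\alpha m^2\ge x(i)^2-3/H$. It follows that

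$$r(i)+\alpha\rho_{q_i}(Hf(x))\ge Hf(x(i))-8t.$$

By (1), $V_p\le Hf(x)\le V_q+8Ht$. Let $t$ decrease to $t^*$.

For the lower bound, take $p,q,Y,t$ satisfying (3). Consider first the state space $[0,1]$, with reward $x$ at state $x$. If $|x-1/2|<1/4$, the next state is $x+Y/4$, with $Y$ drawn under $p$ or $q$. All other states are absorbing. Under $p$, the function $U(x)=Hx$ satisfies $U\le TU$.

Under $q$, we claim that $U=Hf$ satisfies $U\ge TU$, where now

$$f(x)=x+t\big((x-\tfrac12)^2-\tfrac1{16}\big).$$

At absorbing states this follows from $f(x)\ge x$. Elsewhere $s=f'(x)\ge1/2$, so

$$f(x+Y/4)\le f(x)+\tfrac s4(Y+tY^2),\qquad \rho_q\big(f(x+Y/4)\big)\le f(x)-\frac t{8H}.$$

The claim then follows from $x-f(x)\le t/16\le\alpha t/8$.

Finally, restrict the states to multiples of $1/(2n)$ and round each transition. This is a $\delta$-pair, and each of the two inequalities is violated by at most $H/n$. By (1), the two values at $x=1/2$ differ by at least $Ht/16-2H^2/n$. Let $n\to\infty$. ∎

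The term $Y^2+1-\alpha$ in (3) generalizes $1/w^*$. Suppose a transition is a self-loop with probability $p\ge1/2$ and otherwise changes the value by $H$. Its centered increment $HY$ has $\mathbb E[Y^2+1-\alpha]\asymp1-\alpha p=1/w^*$. Condition (3) treats any transition that barely changes the value as a partial self-loop, through which a one-step error can be incurred repeatedly.

## V. Examples and Results

Table I collects the rates proved in this section. Its first five rows follow from Theorems 1, 2 and 4, with the size conditions of Theorem 2 for the lower bounds. Its last row is Theorem 5.

**Table I: Samples per state-action pair, up to logarithmic factors**

| Risk measure | Sample complexity |
|---|---|
| Expectation (known [5]–[7]) | $H^3/\epsilon^2$ |
| $\mathrm{CVaR}_\tau$ (lower bound known [9]) | $(1-\alpha\tau)H^4/(\tau\epsilon^2)$ |
| $\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\tau$, $\lambda\le\frac12$ | $\dfrac{(1-\alpha\tau)H^3}{\tau(1-\alpha+\lambda(1-\tau))\epsilon^2}$ |
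| Distortion $x^c$, $\frac12\le c\le1$ | $H^{2+1/c}/\epsilon^2$ |
| Distortion $x^c$, fixed $0<c<\frac12$ | $(H^2/\epsilon)^{1/c}$ |
| Entropic, $\beta>0$ | $H^3e^{\beta H}/\big((1+\beta H)^2\epsilon^2\big)$ |

Let $\phi:[0,1]\to[0,1]$ be nondecreasing, with $\phi(0)=0$ and $\phi(1)=1$. The *distortion risk* of a variable with distribution function $F$ is the mean of the law with distribution function $\phi\circ F$. It is positively homogeneous. Define

$$g(u)=\sqrt{1-\alpha+u(1-u)},\qquad \kappa(\delta)=\sup\int_{\phi(a)}^{\phi(b)}\frac{du}{g(u)},$$

where the supremum is over $a\le b$ whose Bernoulli laws are within Hellinger distance $\delta$.

**Theorem 4.** For every distortion risk measure,

$$C^{-1}\min\{H,H^{3/2}\kappa(\delta)\}\le\mathcal M(\delta)\le C\log(2H)\min\{H,H^{3/2}\kappa(\delta)\}.$$

*Proof.* We have $g\ge H^{-1/2}$ and $|g'|\le1/(2g)$. Hence $g$ varies by at most a factor $3/2$ on any interval with $\int du/g\le H^{-1/2}$.

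Let $F_p,F_q$ be the distribution functions of $Y$ under $p,q$, and let $\tilde{\mathbb E}$ denote expectation under $\phi\circ F_q$. For $t\le1/2$, the map $y\mapsto y+ty^2$ is nondecreasing on $[-1,1]$. Thus the right side of (3) equals

$$\rho_q(Y)+t\sigma^2,\qquad \sigma^2=\tilde{\mathbb E}Y^2+1/H.$$

For the upper bound, we may assume $\kappa\le H^{-1/2}$. Markov's inequality gives $g(\phi(F_q(y)))\le\min\{1,\sigma/|y|\}$ on $[-1,1]$. Every attainable $t\le1/2$ therefore satisfies

$$t\sigma^2\le\int_{-1}^1\big(\phi(F_q)-\phi(F_p)\big)dy\le\tfrac32\kappa\int_{-1}^1\min\{1,\sigma/|y|\}\,dy\le\tfrac32\kappa\sigma(2+\log H).$$

Since $\sigma\ge H^{-1/2}$, Theorem 3 gives the upper bound.

For the lower bound, take $a,b$ as in the definition of $\kappa$, with integral $I$. Put

$$u=\phi(b),\qquad k=\frac{u-\phi(a)}{g(u)},\qquad s=\frac1{\sqrt H\,g(u)}\le1.$$

Then $\frac23\min\{I,H^{-1/2}\}\le k\le\sqrt H$. Let $Y=-s(1-\phi(a))$ with probability $a$ under $p$ and $b$ under $q$, and let $Y=s\phi(a)$ otherwise. Direct calculation gives

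$$\rho_p(Y)=0,\qquad \rho_q(Y)=-k/\sqrt H,\qquad \sigma^2\le(2+k^2)/H.$$

So $t=\frac13\min\{1,k\sqrt H\}$ is attainable, and Theorem 3 applies. ∎

The lower bound uses only two-point laws, on which every positively homogeneous risk measure agrees with a distortion. For $\delta\le1$, cutting $[0,1]$ into at most $C/\delta$ intervals of Hellinger length at most $\delta$ shows that $\kappa(\delta)\ge\delta/C$. Hence no positively homogeneous risk measure is easier to learn than the expectation, apart from logarithms.

To evaluate $\kappa$ for absolutely continuous $\phi$, write

$$\int_{\phi(a)}^{\phi(b)}\frac{du}{g(u)}=2\int_a^b\sqrt{R(x)}\,d\theta(x),\qquad R(x)=\frac{\phi'(x)^2\,x(1-x)}{g(\phi(x))^2}.$$

The Bernoulli Hellinger distance is $2\sin((\theta(b)-\theta(a))/2)$. Suppose that $R\le CB$ almost everywhere, and that $R\ge B/C$ on an interval whose image under $\phi$ has $\int du/g\ge H^{-1/2}/C$. Then

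$$\min\{H,H^{3/2}\kappa(\delta)\}\asymp\min\{H,\delta\sqrt{H^3B}\},$$

and the sample complexity is $H^3B/\epsilon^2$ up to logarithms.

*Mean–CVaR.* Here $\phi(x)=\lambda x+(1-\lambda)\min\{x/\tau,1\}$, with $0\le\lambda\le1/2$ and $0<\tau\le1$. Put

$$z=1-\alpha+\lambda(1-\tau)\le1,\qquad B=\frac{1-\alpha\tau}{\tau z}\ge\frac2{3\tau}.$$

We have $R\le4/\tau$ for $x\le\tau/2$, and $R\le1$ for $x>\tau$. For $x=\tau(1-y)$ with $0<y\le1/2$,

$$g(\phi(x))^2\asymp z+y,\qquad R(x)\asymp\frac{1-\tau+\tau y}{\tau(z+y)}\le CB.$$

On $z/4\le y\le z/2$, we have $R\asymp B$ and $\int du/g\asymp\sqrt z\ge H^{-1/2}$. This proves the first three rows of Table I.

*Power distortions.* Let $\phi(x)=x^c$. For $1/2\le c\le1$, writing $u=x^c$ gives

$$R\le\frac{2u^{2-1/c}}{1/H+u}\le2H^{1/c-1}.$$

This order is attained on $1/(2H)\le u\le1/H$, where $\int du/g\asymp H^{-1/2}$. So $B=H^{1/c-1}$.

For $c<1/2$, the inequality $b^c-a^c\le(\sqrt b-\sqrt a)^{2c}$ gives $\kappa\le\sqrt H\delta^{2c}$. For $\delta\le1$, the choice $a=0$, $b=\delta^2/2$ gives $\kappa\ge C^{-1}\sqrt H\min\{\delta^{2c},1/H\}$. This proves the fourth and fifth rows.

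Entropic risk is $\rho(X)=-\beta^{-1}\log\mathbb Ee^{-\beta X}$. Theorems 1 and 2 apply to it, but $\log N$ can be as large as $\beta H$. The following direct argument avoids that loss.

**Theorem 5.** Let $\beta>0$, $\epsilon\le H/(16(1+\beta H))$, and

$$N_\beta=\frac{H^3e^{\beta H}}{(1+\beta H)^2\epsilon^2}.$$

If $N\ge C\ell\log^2(2H)N_\beta$, with $\ell$ as in Theorem 1, Algorithm 1 has error at most $10\epsilon$ with probability at least $1-\xi$. If $N\le N_\beta/C$, every algorithm has error above $\epsilon$ with probability at least $1/4$ on some MDP with two states and two actions.

*Proof.* Put $t=\epsilon/H^2$, $\eta=\sqrt{\ell/N}$, $J=e^{\beta H/2}/(1+\beta H)$ and $f(x)=x+t(H-x)^2$. On $[0,H]$, $0<f'\le1$. We claim that $\eta$-close laws $\mu,\mu'$ on $[0,H]$ satisfy

$$\rho_{\mu'}(f)\ge f(m)-tH,\qquad m=\rho_\mu(\mathrm{id}).\tag{4}$$

Let $Y=X-m$, so that $\mathbb E_\mu e^{-\beta Y}=1$. We have $f(X)\ge f(m)+f'(m)(Y+tY^2)$. By Jensen's inequality, it suffices to show that

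$$\mathbb E_{\mu'}\psi(Y)\le1+\beta tH,\qquad \psi(y)=e^{-\beta(y+ty^2)}.$$

Put $\sigma^2=H+\mathbb E_\mu[Y^2e^{-\beta Y}]$. Since $\beta tY^2\le1$,

$$\mathbb E_\mu\psi(Y)\le1+\beta t(H-\sigma^2)/2.\tag{5}$$

Let $F,F'$ be the distribution functions of $Y$ under $\mu,\mu'$. Taylor's formula for $\sin^2$ gives $|F'-F|\le2\eta\sqrt{F(1-F)}+\eta^2$. Also, $|\psi'(y)|\le2\beta e^{-\beta y}$ on $[-H,H]$. For $0<y\le H$, Markov's inequality gives

$$e^{\beta y}\sqrt{F(-y)}\le e^{\beta y/2}\min\{1,\sigma/y\},$$

$$e^{-\beta y}\sqrt{1-F(y)}\le\min\{1,\sigma/y\}+\sigma e^{\beta H/2-\beta y}/H.$$

The second bound uses that $v^2e^{-\beta v}$ attains its minimum over $[y,H]$ at an endpoint. Integrate these bounds, splitting the first at $H/2$ and using $e^{\beta H/4}\le4J$. Integration by parts then yields

$$\mathbb E_{\mu'}\psi(Y)-\mathbb E_\mu\psi(Y)\le C\beta\big(\eta\sigma J\log(2H)+\eta^2H(1+\beta H)J^2\big).$$

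The hypothesis on $N$ makes $\eta J\log(2H)$ at most a sufficiently small multiple of $t\sqrt H$. Since $\sigma^2\ge H$ and $\epsilon(1+\beta H)\le H$, the right side is at most $\beta t\sigma^2/2$. Together with (5), this proves (4).

Now consider either application of Lemma 4 in the proof of Theorem 1. There $\mu_i$ and $\mu_i'$ are $\eta$-close. Put $m=\rho_{p_i}(U_i)$ and $z=r(i)+\alpha m$. Then $|z-m|\le1$ and $U(i)\le z+3\zeta$. By (4),

$$r(i)+\alpha\rho_{q_i}(f(U))\ge r(i)+\alpha f(m)-tH\ge f(z)-4tH\ge f(U(i))-4tH-3\zeta.$$

By (1), $U\le f(U)\le V_q+5\epsilon$. The two applications together give error at most $10\epsilon$.

For the lower bound, take a state with reward 1 that exits with probability $x$ to an absorbing state with reward 0, and otherwise loops. Its value is $H-z$ when

$$x=x(z)=\frac{e^{\beta z/(H-1)}-1}{e^{\beta(H-z)}-1}.$$

Put $z_0=H/(8(1+\beta H))\ge2\epsilon$. On $[z_0,2z_0]$ we have $\beta z\le1/4$ and $z\le H/4$. Hence

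$$x\le\tfrac13,\qquad x\asymp\frac{e^{-\beta H}}H,\qquad 0\le(\log x)'\le\frac1z+\frac1{H-z}+2\beta\le\frac C{z_0}.$$

Give the state two actions with exit probabilities $x(z_0)$ and $x(z_0+2\epsilon)$, in an unknown order. Their squared Hellinger distance is at most $Cx(z_0)\epsilon^2/z_0^2\le C/N_\beta$. If $N/N_\beta$ is below a small absolute constant, the data under the two orders are within $1/2$ in total variation. Under one of the orders, the algorithm then chooses the worse action with probability at least $1/4$ and loses $2\epsilon$. ∎

## VI. Conclusions and Future Work

We showed that one Hellinger modulus governs the learning of a discounted MDP under any law-invariant risk measure, and that SOR Q-iteration on the empirical model attains it up to logarithms. For positively homogeneous risk measures, a single transition determines the modulus. This yields matching rates for all distortion risk measures, and a related argument settles risk-averse entropic risk.

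Three questions remain. Algorithm 1 stores the empirical model, and we do not know for which risk measures a model-free version attains the same rates. Theorem 2 concerns synchronous sampling, and does not cover an adaptive allocation of samples among the pairs. It also requires polynomially many states, so the general rate for smaller state spaces is still open.

## References

[1] D. Reetz, "Solution of a Markovian decision problem by successive overrelaxation," *Zeitschrift für Operations Research*, 1973.

[2] C. Kamanchi, R. B. Diddigi and S. Bhatnagar, "Successive over-relaxation Q-learning," *IEEE Control Systems Letters*, 2020; arXiv:1903.03812.

[3] A. Ruszczyński, "Risk-averse dynamic programming for Markov decision processes," *Mathematical Programming*, 2010.

[4] W. Huang and W. B. Haskell, "Risk-aware Q-learning for Markov decision processes," *IEEE CDC*, 2017.

[5] M. G. Azar, R. Munos and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

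[6] A. Agarwal, S. Kakade and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," *COLT*, 2020.

[7] G. Li, Y. Wei, Y. Chi and Y. Chen, "Breaking the sample size barrier in model-based reinforcement learning with a generative model," *Operations Research*, 2024.

[8] M. Zurek and Y. Chen, "Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL," arXiv:2611.19566, 2026.

[9] Z. Deng, S. Khan and S. Zou, "Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model," *AISTATS*, 2025.

[10] O. Mortensen and M. S. Talebi, "On the sample complexity of discounted reinforcement learning with optimized certainty equivalents," arXiv:2605.21763, 2026.

[11] A. Bahrami, O. Mortensen and M. S. Talebi, "Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model," arXiv:2610.06931, 2026.

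[12] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi, "The curious price of distributional robustness in reinforcement learning with a generative model," *NeurIPS*, 2023.

[13] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Annals of Statistics*, 1991.
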